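# A curse of frequency for shallow and kernel surrogates of the Helmholtz equation in smooth random media

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods, random features, polynomial chaos and shallow networks are standard alternatives to deep neural operators. We show that high-frequency waves separate them from deep models exponentially. We study the map from the medium to the wavefield for the Helmholtz equation on a square, at frequency $\omega$, with a smooth surface source. The medium is a Whittle–Matérn field of smoothness $\nu\ge5/2$, conditioned on a small $C^2$ ball that does not depend on $\omega$. To improve on the zero prediction by a fixed margin, a network with one hidden layer needs $\exp(c\,\omega^{1/(2\nu+1)})$ neurons, whatever its weights and locally bounded activations. The same bound holds for the number of samples used by an $L^2$-radial or inner-product kernel, and for the size of a downward closed polynomial expansion in any linear coordinates. When the slowness is affine in the field, the exponent $1/(2\nu+1)$ is sharp for networks with one hidden layer. A deep neural operator, by contrast, reaches any fixed accuracy with polynomially many parameters and samples. The obstruction is the bending of rays, which couples separate parts of the medium.

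## 1. Introduction

Operator learning replaces a numerical solver by a model fitted to examples. Networks with one hidden layer already approximate continuous operators on compact sets [2], and so do neural operators with very little nonlocal structure [3, 4]. Random features and kernel regression are competitive on standard benchmarks [5, 6]. Polynomial and kernel methods also have strong guarantees for holomorphic operators [7, 8]. This leaves the question of which physical problems require a deep model.

Lara Benitez, Furuya, Faucher, Kratsios, Tricoche and de Hoop [1] identified high-frequency waves as a difficult case. They trained neural operators for the Helmholtz equation on Whittle–Matérn media, and obtained their best results with their deepest network. Their theory consists of upper bounds on the risk, in which the frequency does not appear explicitly. It does not show that any family of models must fail as the frequency grows.

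The usual explanation of the difficulty is sensitivity: a change of size $1/\omega$ in the medium moves the phase of the wave by order one [9]. Sensitivity alone is no obstacle to a shallow model. If rays were straight, the wave at a receiver would be approximately
$$\exp\Big(\mathrm i\omega\int_{\text{line}}n\Big),$$
where $n$ is the slowness. This is a single neuron with a periodic activation.

Rays bend, however. A fluctuation of diameter $\ell$ in a Matérn field has amplitude about $\ell^\nu$, and turns a ray through an angle of that order. This changes how the ray meets the next fluctuation, and the interaction contributes about $\ell^{2\nu+1}$ to the travel time. It is visible in the phase when $\omega\ell^{2\nu+1}\gtrsim1$. Every ray thus carries about $\omega^\gamma$ independent interactions, where
$$\gamma=\frac1{2\nu+1}.$$
We prove that the size of a shallow model must be exponential in this number.

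### Our contributions

All results concern the two-dimensional problem of Section 3, with $\nu\ge5/2$ and media in a small fixed $C^2$ ball.

(a) We prove a lower bound $\exp(c\omega^\gamma)$ for three families of shallow surrogates (Theorem 4.1). For networks with one hidden layer, radial and inner-product kernels, and downward closed polynomial expansions, it requires no bound on the coefficients. For neural operators with one integral layer and a nonlinear lifting, it bounds the width and the weights jointly.

(b) We show that the exponent $\gamma$ is sharp for networks with one hidden layer when the slowness is affine in the Gaussian field (Theorem 5.1).

(c) We show that deep neural operators of the sequential form used in [1] need only polynomially many parameters and samples (Theorem 5.2).

Together, (a) and (c) separate the sample complexity of these kernel methods from that of neural operators. We are not aware of an earlier exponential separation of this kind for the solution operator of a classical PDE with Gaussian random coefficients.

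## 2. Surrogate models

Let $D=(0,1)^2$. A *surrogate* is a measurable map $\mathcal S$ from media $V\in C^2(\overline D)$ to $L^2(D;\mathbb C)$. The following definitions describe the value $\mathcal S(V)(x)$ at each receiver $x$. Every ingredient except the numbers $N,r,B\ge1$ may depend on $x$. All ingredients may depend on $\omega$ and on training data. To each type we attach a *log-size* $\mathfrak s$.

**Type I: ridge sums.** These are the surrogates
$$\mathcal S(V)(x)=\sum_{i=1}^N F_i\big(\Lambda_iV,\ \|V\|_{L^2(D)}^2\big),\qquad \mathfrak s=\log N+r\log\omega .$$
Here $\Lambda_i:C^2(\overline D)\to\mathbb R^r$ is continuous and linear, and $F_i$ is any locally bounded Borel function. The case $r=1$ contains networks with one hidden layer, ridge-type random feature models, and the operator networks of [2].

**Type II: one integral layer with a nonlinear lifting.** These are the surrogates
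$$\mathcal S(V)(x)=\sum_{i=1}^N F_i\Big(V(x),\int_D h_i(x',V(x'))\,d\pi_i(x')\Big),\qquad \mathfrak s=r\log(2NBr).$$
Here $\pi_i$ is a probability measure, $h_i$ takes values in the ball of radius $B$ in $\mathbb R^r$, and $F_i$ is $B$-Lipschitz in its second argument. The case $r=1$ contains neural operators made of a pointwise lifting, one integral layer, an activation and a linear projection.

**Type III: translation-invariant spaces.** Here $V\mapsto\mathcal S(V)(x)$ belongs to an $N$-dimensional space of continuous functionals that is invariant under translations of $V$, and $\mathfrak s=\log N$. An example is a polynomial expansion with a downward closed index set, in any continuous linear coordinates of $V$.

**Deep neural operators.** These are compositions of layers
$$v\mapsto f\circ(Wv+\mathcal Kv+b).\tag{2.1}$$
Here $W$ is a matrix, $f$ is a ReLU perceptron acting pointwise, and $\mathcal K$ is an integral operator. The kernel of $\mathcal K$ and the bias $b$ are cosine polynomials. This is the sequential layout of [1] without normalization. Skip connections can be carried by extra channels.

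## 3. Time-harmonic waves in Whittle–Matérn media

### 3.1. The medium-to-solution map

Write $x=(z,y)$, where $z$ is the depth. Let $\Gamma_1$ be the side $z=0$ of $D$, and let $\Gamma_2$ be the other three sides. Fix $g\in C_c^\infty((\frac14,\frac34))$ with $\|g\|_{L^2}=1$. The pressure $p=\mathcal G_\omega(V)$ solves
$$\Delta p+\omega^2n^2p=0\ \text{ in }D,\qquad p=g\ \text{ on }\Gamma_1,\qquad \partial_{\rm out}p-\mathrm i\omega p=0\ \text{ on }\Gamma_2.\tag{3.1}$$
The slowness is $n=T(V)$, where $T$ is a fixed smooth positive function with $T(0)=1$ and $|T'(0)|=1$. Near zero, the choice $T(v)=1/(1+v)$ makes the wave speed affine in $V$, as in [1]. The choice $T(v)=1+v$ makes the slowness affine.

### 3.2. The distribution of the media

Let $V$ be a centered Whittle–Matérn field on $\mathbb R^2$ of smoothness $\nu\ge5/2$, with any positive variance and correlation lengths. Its spectral density is comparable to $(1+|\xi|^2)^{-\nu-1}$. Hence its Cameron–Martin space is $H^{\nu+1}(\mathbb R^2)$, with an equivalent norm, and $V\in C^s(\overline D)$ almost surely for every $s<\nu$.

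The event
$$\mathcal A_\delta=\{\|V\|_{C^2(\overline D)}<\delta\}$$
has positive probability [22]. Let $\mu_\delta$ be the law of $V$ conditioned on it. The risk of a surrogate is
$$\mathcal R(\mathcal S)=\Big(\mathbb E_{V\sim\mu_\delta}\|\mathcal S(V)-\mathcal G_\omega(V)\|^2_{L^2(D)}\Big)^{1/2}.$$
The number $\delta$ will be small, but it stays fixed as $\omega\to\infty$.

### 3.3. Stability and travel times

The next two lemmata are standard. Their proofs are in Appendix A.

**Lemma 3.1 (Stability; cf. [20]).** *Let $\|n-1\|_{C^1}$ be sufficiently small and $\omega\ge1$. The problem $\Delta w+\omega^2n^2w=F$ in $D$, $w=0$ on $\Gamma_1$, $\partial_{\rm out}w-\mathrm i\omega w=H$ on $\Gamma_2$ has a unique solution, and*
$$\omega\|w\|_{L^2}+\|\nabla w\|_{L^2}\le C\big(\|F\|_{L^2(D)}+\|H\|_{L^2(\Gamma_2)}\big).$$

Put $G(v,\xi)=\sqrt{T(v)^2-\xi^2}$. The travel time $\tau=\tau_V$ from the surface solves
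$$\partial_z\tau=G(V,\partial_y\tau),\qquad \tau(0,y)=0.\tag{3.2}$$
The characteristics of (3.2) are the *rays*. We write them as graphs $y=y(z)$.

**Lemma 3.2 (Geometrical optics).** *Let $\delta$ be sufficiently small and $\|V\|_{C^2}\le2\delta$.*

1. *Equation (3.2) has a $C^2$ solution on $[0,1]\times[\frac15,\frac45]$, with $\|\tau-z\|_{C^2}\le C\delta$. It is smooth if $V$ is smooth. Each $x\in[0,1]\times[\frac14,\frac34]$ is reached by one ray, whose slope is at most $C\delta$.*
2. *For two such media $V,V'$, the rays to $x$ and the travel times to $x$ differ by at most $C\|V-V'\|_{C^1}$.*
3. *For $\omega\ge1$, $\ \|\mathcal G_\omega(V)-g(y)e^{\mathrm i\omega\tau_V}\|_{L^2(D)}\le C(\delta+\omega^{-1})$.*

In particular, the zero surrogate has risk $1+O(\delta+\omega^{-1})$.

## 4. Risk lower bound for shallow surrogates

### 4.1. The curse of frequency

**Theorem 4.1 (Lower bound).** *Let $\nu\ge5/2$ and $\varepsilon\in(0,\frac12)$. There is $\delta_0>0$, depending only on $\varepsilon,T,g$, such that for every $\delta\in(0,\delta_0]$ there are $c,\omega_0>0$ with the following property. If $\omega\ge\omega_0$ and $\mathcal S$ is a surrogate of type I, II or III with*
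$$\mathfrak s\le c\,\omega^{1/(2\nu+1)},$$
*then $\mathcal R(\mathcal S)\ge1-\varepsilon$.*

**Corollary 4.2 (Kernel methods).** *In the setting of Theorem 4.1, let*
$$k(V,V')=\kappa\big(\langle V,V'\rangle_{L^2},\|V\|^2_{L^2},\|V'\|^2_{L^2}\big),$$
*where $\kappa$ is locally bounded and Borel. For large $\omega$, every surrogate $\sum_{i=1}^Nk(V,V_i)\,u_i$ with $u_i\in L^2(D)$ and $N\le\exp(\frac c2\omega^\gamma)$ has risk at least $1-\varepsilon$.*

*Proof.* Such a surrogate is of type I with $r=1$. ∎

The corollary covers kernel ridge regression, kernel interpolation and Gaussian process regression with $N$ samples. The kernel may be any function of the $L^2$ distance, or the neural tangent kernel of a fully connected network of any depth. The training media, the regularization and $\kappa$ may all be chosen with full knowledge of $\mathcal G_\omega$.

**Remark 4.3.** Under the unconditioned Matérn law, the mean square error of the same surrogates is at least $(1-\varepsilon)^2\,\mathbb P(\mathcal A_\delta)$. This number does not depend on $\omega$. It is positive for every variance of the field, and $\mathbb P(\mathcal A_\delta)\to1$ as the variance tends to zero.

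### 4.2. Related works on lower bounds

Exponential depth separations are known for functions designed for that purpose [11–14]. In operator learning, Lanthaler and Stuart [15] prove exponential lower bounds for the worst operator in a smoothness class. Theorem 4.1 concerns one prescribed operator and one fixed input distribution.

For specific equations, a common obstruction is the linear dimension of the set of outputs [16]. The wavefields here can be approximated in a space of dimension polynomial in $\omega$, so that obstruction is only polynomial. So are the lower bounds of Engquist and Zhao [17] on separating the two spatial variables of the Green's function. Spence and Wunsch [10] show that the domain of parametric holomorphy shrinks as $\omega$ grows. This weakens the known upper bounds, but does not give a lower bound on the size of a model.

Our proof borrows three ideas. Splitting the input between two parties is a classical way to bound shallow networks [18]. Fourier localization and harmonic projection of neurons appear in [11, 12]. The second variation of the travel time is familiar from ray perturbation theory [19]. The new step is to find, inside the Matérn ensemble, two interleaved families of independent fluctuations that the wave couples strongly.

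### 4.3. Derivation of Theorem 4.1

Let $L^2_m$ be the $L^2$ space of the standard Gaussian measure on $\mathbb R^m$, and let $\mathbb B=\{b:|b|^2\le2m\}$. Fix a $1$-Lipschitz function $0\le\chi\le1$ that vanishes outside $\mathbb B$ and equals one for $|b|\le\sqrt{2m}-1$. Then $\|1-\chi\|_{L^2_m}\to0$ as $m\to\infty$.

The first lemma says that functions whose local frequencies are widely spread cannot lie near a space of small dimension.

**Lemma 4.4 (Spread of frequencies).** *For $\eta,C_1>0$ there are $\lambda_0,m_0$ such that the following holds for $m\ge m_0$. Let $a$ be a standard Gaussian vector in $\mathbb R^m$, conditioned on a cube $Q$ of probability at least $\frac12$. Let $\Phi:Q\times\mathbb B\to\mathbb R$ be smooth, put $\Xi(a)=\nabla_b\Phi(a,0)$, and assume*
$$\|\partial_b^2\Phi\|_{\rm op}\le C_1,\qquad |\Xi(a)-\Xi(a')|\ge\lambda_0|a-a'| .$$
*Set $U_a=\mathbf 1_{\mathbb B}\,e^{\mathrm i\Phi(a,\cdot)}$. Then the orthogonal projection onto any finite-dimensional subspace $W\subset L^2_m$ satisfies*
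$$\mathbb E_a\|P_WU_a\|\le\eta+(e^{-m}\dim W)^{1/2}.$$

*Proof.* Identify $L^2_m$ with $L^2(\mathbb R^m)$ by multiplying by the square root of the Gaussian density. Let $u_a$ be the image of $\chi U_a$. For large $m$ it is within $\eta/2$ of the image of $U_a$. Since $|\nabla_b\Phi-\Xi(a)|\le C_1|b|$,
$$\|(\nabla-\mathrm i\Xi(a))u_a\|\le1+(C_1+\tfrac12)\sqrt m\le C_2\sqrt m .$$
Put $\varrho=2C_2\sqrt m/\eta$. Let $u_a'$ be obtained by restricting the Fourier transform of $u_a$ to the ball of radius $\varrho$ about $\Xi(a)$. By Plancherel's theorem and Chebyshev's inequality, $\|u_a-u_a'\|\le\eta/2$.

For a unit vector $w$, the Cauchy–Schwarz inequality gives
$$\mathbb E_a|\langle u'_a,w\rangle|^2\le\int|\hat w(\xi)|^2\ \mathbb P\big(|\Xi(a)-\xi|\le\varrho\big)\,d\xi .$$
The set of $a$ in this probability has diameter at most $2\varrho/\lambda_0$. A ball of radius $t$ has volume at most $(2\pi et^2/m)^{m/2}$, so its Gaussian measure is at most $(et^2/m)^{m/2}$. The probability is therefore at most
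$$2\Big(\frac{4\sqrt e\,C_2}{\eta\lambda_0}\Big)^m\le e^{-m}$$
when $\lambda_0$ is large. Summing over an orthonormal basis of $W$ gives $\mathbb E_a\|P_Wu'_a\|^2\le e^{-m}\dim W$. ∎

We next construct the two families of fluctuations. Fix $\alpha,\beta\in C_c^\infty((0,1))$ with
$$\operatorname{supp}\alpha'\subset(0,\tfrac14)\cup(\tfrac12,\tfrac34),\qquad \operatorname{supp}\beta'\subset(\tfrac14,\tfrac12)\cup(\tfrac34,1),\qquad\int\alpha\beta=1 .$$
Fix also $\zeta\in C_c^\infty((-3,3))$ with $\zeta(t)=t$ on $[-2,2]$. Given $\eta\in(0,1)$, $\lambda\ge1$ and a small constant $c_0$, define $\ell$, $A$ and $m$ by
$$A=c_0\ell^\nu,\qquad \omega A^2\ell=\lambda^2,\qquad m=\lfloor\eta/\ell\rfloor .\tag{4.1}$$
For fixed $\eta,\lambda,c_0$ we have $m\asymp\omega^\gamma$. For integers $0\le j<m$ and $0\le k\le1/\ell$, put
$$\varphi_{jk}=A\,\alpha'(z/\ell-j)\,\zeta(y/\ell-k),\qquad \psi_{jk}=\frac A\lambda\,\beta'(z/\ell-j)\,\zeta(y/\ell-k).$$
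No $\varphi_{jk}$ overlaps any $\psi_{j'k'}$. Each of these functions deflects a passing ray and then deflects it back. The two families interact because $\alpha$ and $\beta$ overlap, although their derivatives do not.

**Lemma 4.5 (Independent fluctuations).** *If $c_0$ is small, depending only on the covariance of $V$, and $\ell\le1$, then on an enlarged probability space*
$$V=V_0+Y,\qquad Y=\sum_{j,k}(a_{jk}\varphi_{jk}+b_{jk}\psi_{jk}),$$
*where the coefficients are independent standard Gaussians and are independent of $V_0$.*

*Proof.* List the functions as $(e_i)$. They have bounded overlap. Scaling for integer orders, followed by interpolation, gives
$$\Big\|\sum t_ie_i\Big\|_{H^{\nu+1}}^2\le CA^2\ell^{2-2(\nu+1)}|t|^2=Cc_0^2|t|^2 .$$
For small $c_0$, their Gram matrix $\Sigma$ in the Cameron–Martin space thus satisfies $\Sigma\le I$.

Let $X_i$ be the Wiener integral of $e_i$ against $V$. Then $X$ has covariance $\Sigma$, and $\mathbb E[X_iV(x)]=e_i(x)$. Add to $X$ an independent centered Gaussian vector with covariance $I-\Sigma$. The sum $X'$ is standard Gaussian. The field $V_0=V-\sum X'_ie_i$ is jointly Gaussian with $X'$ and uncorrelated with it, hence independent of it. ∎

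**Lemma 4.6 (Coupling by ray bending).** *Fix $x\in(\eta,1)\times[\frac14,\frac34]$, indices $k(j)$ and a smooth function $V_*$. Write $\varphi_j=\varphi_{j,k(j)}$ and $\psi_j=\psi_{j,k(j)}$, and put*
$$V_{a,b}=V_*+\sum_j(a_j\varphi_j+b_j\psi_j),\qquad\Phi(a,b)=\omega\,\tau_{V_{a,b}}(x).$$
*Suppose that at some $(a,b)$ we have $\|V_{a,b}\|_{C^2}<2\delta$, and that the ray to $x$ satisfies*
$$|y(z)/\ell-k(j)|<2\qquad\text{for } j\ell\le z\le(j+1)\ell,\quad 0\le j<m.\tag{4.2}$$
*Then at this point, for small $\delta$ and large $\omega$,*
$$|\nabla_b\Phi|\le C\omega,\qquad\|\partial_b^2\Phi\|_{\rm op}\le C,\qquad\|\partial_a\partial_b\Phi+\lambda I\|_{\rm op}\le C\delta\lambda .$$
*The constant $C$ depends only on $T,\alpha,\beta,\zeta$.*

*Proof.* For a direction $w=(\dot a,\dot b)$, a subscript $w$ denotes the derivative with respect to the parameters in that direction. Put
$$|w|_*=A\sqrt\ell\,\Big(|\dot a|+\frac{|\dot b|}\lambda\Big),\qquad B_w(z)=A\sum_j\Big(\dot a_j\alpha+\frac{\dot b_j}\lambda\beta\Big)(z/\ell-j).$$
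By (4.2), $\partial_yV_w=B_w'$ along the ray. Both $B_w$ and $V_w$ have $L^2$ norm at most $C|w|_*$ along the ray.

Let $\mathsf D=\partial_z-G_\xi\partial_y$ be the derivative along rays, where the derivatives of $G$ are evaluated at $(V,\partial_y\tau)$. Differentiating (3.2) gives
$$\mathsf D\tau_w=G_vV_w .$$
This proves the first bound. Differentiating in $y$, we find that $q_w=\partial_y\tau_w$ satisfies
$$\mathsf Dq_w=(\partial_yG_\xi)\,q_w+(\partial_yG_v)\,V_w+G_vB_w'$$
along the ray. By Lemma 3.2, the total derivatives $\partial_yG_\xi$, $\partial_yG_v$ and $\mathsf DG_v$ are $O(\delta)$, and $G_v=T'(0)+O(\delta)$. The function $q_w-G_vB_w$ vanishes at $z=0$, and its derivative along the ray is $O(\delta)(|q_w|+|V_w|+|B_w|)$. Gronwall's inequality yields
$$\|q_w-T'(0)B_w\|_{L^2(\text{ray})}\le C\delta|w|_* .\tag{4.3}$$

A second differentiation of (3.2) gives
$$\tau_{ww'}(x)=\int_{\rm ray}\big[G_{\xi\xi}q_wq_{w'}+G_{v\xi}(V_wq_{w'}+V_{w'}q_w)+G_{vv}V_wV_{w'}\big]\,dz .$$
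Hence $|\tau_{ww'}|\le C|w|_*|w'|_*$. By (4.1), this is the second bound.

Finally take $w=(\dot a,0)$ and $w'=(0,\dot b)$, so that $V_wV_{w'}=0$. We have $G_{\xi\xi}=-1+O(\delta)$, and $G_{v\xi}=O(\delta)$ because $G$ is even in $\xi$. Using (4.3),
$$\tau_{ww'}(x)=-\int B_wB_{w'}\,dz+O(\delta)|w|_*|w'|_*=-\frac{A^2\ell}\lambda\big(\dot a\cdot\dot b+O(\delta)|\dot a||\dot b|\big).$$
Multiplying by $\omega$ gives the third bound. ∎

**Proof of Theorem 4.1.** Put $\eta=\varepsilon/10$. Choose $\delta_0$ so that Lemmata 3.2 and 4.6 apply and $C\delta_0\le\eta$ for their constants. Given $\delta\le\delta_0$, choose $\delta'>0$ with
$$\mathbb P(\|V\|_{C^2}<\delta-2\delta')\ge(1-\eta)\,\mathbb P(\mathcal A_\delta).$$
We fix $\lambda$ large and then let $\omega\to\infty$. All estimates are uniform in the receiver $x=(z_0,y_0)\in(\eta,1)\times[\frac14,\frac34]$.

*Step 1: selecting the fluctuations on the ray.* Use Lemma 4.5, and suppose that $\|V_0\|_{C^2}<\delta-\delta'$. Let $y^0$ be the ray of $V_0$ to $x$, and let $k(j)$ be an integer nearest to $y^0(j\ell)/\ell$. This choice depends only on $V_0$.

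Put $a_j=a_{j,k(j)}$ and $b_j=b_{j,k(j)}$, and condition on $V_0$ and on all the other coefficients. Then $a$ and $b$ are independent standard Gaussian vectors, and $V=V_{a,b}$ for a fixed function $V_*$.

Let $E$ be the event that $\|V_0\|_{C^2}<\delta-\delta'$, that the unselected coefficients have modulus at most $\log\omega$, and that $a\in Q=[-\log\omega,\log\omega]^m$. It places no condition on $b$. Since $\|Y\|_{C^2}\to0$ in probability,
$$\mathbb P(E)\ge(1-2\eta)\,\mathbb P(\mathcal A_\delta)\tag{4.4}$$
for large $\omega$.

On $E$, for every $b\in\mathbb B$ and for $i=1,2$,
$$\|Y\|_{C^i}\le C\ell^{\nu-i}\big(\log\omega+\sqrt m/\lambda\big)\le\ell^{2-i}\big(o(1)+C/\lambda\big).$$
The last inequality uses $\nu\ge5/2$. For large $\lambda$, it follows that $V\in\mathcal A_\delta$ and that the ray of $V$ stays within $\ell/2$ of $y^0$. Thus (4.2) holds throughout $Q\times\mathbb B$, with a margin of at least $\frac12$.

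In the definition of $\Phi$ only, replace $V_*$ by a smooth function within $\omega^{-2}$ of it in $C^2$. This changes $\Phi$ by $o(1)$ and preserves (4.2). Lemma 4.6 and the convexity of $Q$ give $|\Xi(a)-\Xi(a')|\ge\lambda|a-a'|/2$. For $\lambda\ge2\lambda_0$, Lemma 4.4 therefore gives
$$\mathbb E_a\|P_WU_a\|\le2\eta\qquad\text{whenever }\dim W\le\eta^2e^m .\tag{4.5}$$

*Step 2: a shallow surrogate uses few functions of $b$.* Put $f_a(b)=\mathbf 1_{\mathbb B}(b)\,\mathcal S(V_{a,b})(x)$. We claim that there is a subspace $W\subset L^2_m$, independent of $a$, with $\dim W\le e^{C_\eta\mathfrak s}$ and
$$\|f_a-g(y_0)U_a\|\ge|g(y_0)|\big(1-o(1)-\|P_WU_a\|\big)-\eta .\tag{4.6}$$

For type III, let $W$ consist of the functions $\mathbf 1_{\mathbb B}(b)F(V_{0,b})$, with $F$ in the given space. Translation invariance gives $f_a\in W$. Then (4.6) follows from $\operatorname{dist}(U_a,W)\ge\|U_a\|-\|P_WU_a\|$.

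For type II, split each integral into the part over the supports of the $\psi_j$ and the remainder. The first part depends only on $b$, and the second only on $a$. The value $V(x)$ depends on neither, since $z_0>m\ell$. Round the first part to a grid of mesh $\eta/(NB\sqrt r)$. This changes $f_a$ by at most $\eta$. The result lies in the span $W$ of the indicators of the level sets in $\mathbb B$ of the $N$ rounded statistics. Its dimension is at most $N(CNB^2\sqrt r/\eta)^r$, and (4.6) follows as before.

For type I, the $\varphi_j$ and $\psi_j$ have disjoint supports, and the $\psi_j$ have equal norms in $L^2(D)$. So $\|V_{a,b}\|^2_{L^2}$ is the sum of a function of $a$, a fixed linear function of $b$, and a multiple of $|b|^2$. The $i$-th term of $f_a$ therefore depends on $b$ only through $|b|^2$ and its inner products with $r+1$ vectors that do not depend on $a$.

Let $W_i\subset L_m^2$ be the space of functions invariant under the orthogonal maps that fix those vectors. Then $f_a\in\sum_iW_i$. Let $\Pi_K$ be the projection onto polynomials of degree at most $K=\lceil\omega^3\rceil$. It commutes with orthogonal maps. Hence $\Pi_KW_i$ consists of polynomials in $r+1$ linear forms and $|b|^2$, and $W=\sum_i\Pi_KW_i$ has dimension at most $N(K+1)^{r+2}$.

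The Hermite expansion and the first bound of Lemma 4.6 give
$$\|(1-\Pi_K)U_a\|\le\|1-\chi\|+K^{-1/2}\|\nabla(\chi U_a)\|=o(1).$$
For every $f\in\sum_iW_i$ we thus have
$$|\langle f,U_a\rangle|\le|\langle\Pi_Kf,U_a\rangle|+o(1)\|f\|\le\big(\|P_WU_a\|+o(1)\big)\|f\| .$$
This bounds the projection of $U_a$ onto the closure of $\sum_iW_i$, and proves (4.6).

*Step 3: conclusion.* Since $m\asymp\omega^\gamma$, the hypothesis $\mathfrak s\le c\omega^\gamma$ with $c$ small gives $\dim W\le\eta^2e^m$. By (4.4)–(4.6) and Jensen's inequality,
$$\mathbb E_{\mu_\delta}\big|\mathcal S(V)(x)-g(y_0)e^{\mathrm i\omega\tau_V(x)}\big|^2\ge(1-2\eta)\big((1-3\eta)|g(y_0)|-\eta\big)_+^2 .$$
Integrate over the receivers and take square roots. The result is at least $1-7\eta$. By Lemma 3.2,
$$\mathcal R(\mathcal S)\ge1-7\eta-C(\delta+\omega^{-1})\ge1-\varepsilon .\qquad∎$$

**Discussion.** The coupling in Lemma 4.6 comes from the term $G_{\xi\xi}$, which describes the change of direction of the ray. The curvature of $T$ plays no part in it. This is why the bound holds when the slowness itself is Gaussian, and why a pointwise lifting does not remove it.

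## 5. Upper bounds and comparison among architectures

### 5.1. Sharpness of the exponent

**Theorem 5.1 (Matching upper bound).** *Let $\nu\ge5/2$, let $T(v)=1+v$ near zero, and let $\varepsilon\in(0,\frac12)$. Let $\delta$ be sufficiently small. For every $\gamma'>\gamma$ and all large $\omega$ there is a surrogate*
$$\mathcal S(V)(x)=\sum_{i=1}^Nc_i(x)\,e^{\mathrm i\Lambda_{i,x}V},\qquad N\le\exp(\omega^{\gamma'}),$$
*with real continuous linear functionals $\Lambda_{i,x}$, such that $\mathcal R(\mathcal S)\le\varepsilon$.*

*Consequently, for $t\in[\varepsilon,1-\varepsilon)$, the least number $N_t(\omega)$ of terms in a surrogate of type I with $r=1$ and risk at most $t$ satisfies*
$$\lim_{\omega\to\infty}\frac{\log\log N_t(\omega)}{\log\omega}=\frac1{2\nu+1}.$$

The proof is in Appendix B.1. It locates the ray using slightly more than $\omega^\gamma$ adaptive linear measurements. The remaining error in the phase is an explicit quadratic expression, of at most that size, which a Taylor polynomial corrects. Summing over all outcomes of the measurements gives a shallow network.

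### 5.2. Deep neural operators

**Theorem 5.2 (Polynomial size and sample complexity).** *Let $\delta$ be sufficiently small. There is a constant $C$ such that the following holds for all large $\omega$ and all $\varepsilon\in(0,\frac12)$.*

1. *There is a neural operator with at most $C\omega^4\log(1/\varepsilon)$ layers (2.1), at most $C$ channels and at most $(\omega/\varepsilon)^C$ parameters whose $L^2$ error is at most $\varepsilon$ for every $V\in\mathcal A_\delta$.*
2. *Consider all networks of this architecture with parameters written in $(\omega/\varepsilon)^C$ binary digits, and project their outputs onto the ball of radius $2$ in $L^2(D)$. Minimizing the empirical square loss over this class on $(\omega/\varepsilon)^{3C}\log(2/\vartheta)$ independent samples from $\mu_\delta$ gives risk at most $2\varepsilon$, with probability at least $1-\vartheta$.*

The proof is in Appendix B.2. It unrolls a convergent iteration, as is common in operator learning; compare the learned Born series of [24].

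### 5.3. Comparison

In the setting of Section 3, with $\delta$ small, the cost of reaching risk $\frac12$ is as follows.

| Model | Resource | Cost |
|---|---|---|
| One hidden layer | neurons | at least $\exp(c\omega^\gamma)$; exactly $\exp(\omega^{\gamma+o(1)})$ for affine slowness |
| $L^2$-radial or inner-product kernel | samples | at least $\exp(c\omega^\gamma)$ |
| Downward closed polynomial expansion | terms | at least $\exp(c\omega^\gamma)$ |
| Type II with $r=1$ | $NB$ | at least $\exp(c\omega^\gamma)$ |
| Deep neural operator | parameters and samples | at most $\omega^{O(1)}$ |

## 6. Summary and discussion

The difficulty of high-frequency waves reported in [1] has a counterpart that can be proved for shallow models. It appears already in smooth media of small contrast, with no caustics and no trapping. Neither a better optimizer nor a better training distribution can remove it, because models of the admitted size cannot represent the operator. Deep models can represent it at polynomial cost.

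The results have three limitations. First, the ensemble used for training in [1] has $\nu=1$ and a point source, and is not covered. Second, sharpness is proved for networks with one hidden layer, and kernel methods may need still more samples. Third, Theorem 5.2 concerns empirical risk minimization, and does not show that gradient descent finds a good network.

## References

1. J. A. Lara Benitez, T. Furuya, F. Faucher, A. Kratsios, X. Tricoche, M. V. de Hoop, Out-of-distributional risk bounds for neural operators with applications to the Helmholtz equation, arXiv:2301.11509.
2. T. Chen, H. Chen, Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems, IEEE Trans. Neural Netw. 6 (1995).
3. N. Kovachki et al., Neural operator: learning maps between function spaces, arXiv:2108.08481.
4. S. Lanthaler, Z. Li, A. M. Stuart, Nonlocality and nonlinearity implies universality in operator learning, arXiv:2304.13221.
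5. N. H. Nelsen, A. M. Stuart, The random feature model for input-output maps between Banach spaces, SIAM J. Sci. Comput. 43 (2021).
6. P. Batlle, M. Darcy, B. Hosseini, H. Owhadi, Kernel methods are competitive for operator learning, J. Comput. Phys. 496 (2024).
7. B. Adcock, S. Brugiapaglia, X. Wang, Into the danger zone: stable extrapolation in high-dimensional function and operator learning, arXiv:2609.36709.
8. G. S. Alberti, M. Holzleitner, L. Rosasco, M. Santacesaria, Kernel-based learning of analytic operators and parametric PDEs, arXiv:2611.09612.
9. Y. Zou, S. Lanthaler, H. Salahshoor, A probabilistic framework for solving high-frequency Helmholtz equations via diffusion models, arXiv:2602.04082.
10. E. A. Spence, J. Wunsch, Wavenumber-explicit parametric holomorphy of Helmholtz solutions in the context of uncertainty quantification, SIAM/ASA J. Uncertain. Quantif. 11 (2023).
11. R. Eldan, O. Shamir, The power of depth for feedforward neural networks, COLT 2016.
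12. A. Daniely, Depth separation for neural networks, COLT 2017.
13. L. Venturi, S. Jelassi, T. Ozuch, J. Bruna, Depth separation beyond radial functions, J. Mach. Learn. Res. 23 (2022).
14. I. Safran, Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks, arXiv:2608.23877.
15. S. Lanthaler, A. M. Stuart, The parametric complexity of operator learning, arXiv:2306.15924.
16. S. Lanthaler, R. Molinaro, P. Hadorn, S. Mishra, Nonlinear reconstruction for operator learning of PDEs with discontinuities, ICLR 2023.
17. B. Engquist, H. Zhao, Approximate separability of the Green's function of the Helmholtz equation in the high frequency limit, Comm. Pure Appl. Math. 71 (2018).
18. J. Martens, A. Chattopadhyay, T. Pitassi, R. Zemel, On the representational efficiency of restricted Boltzmann machines, NIPS 2013.
19. R. Snieder, M. Sambridge, Ray perturbation theory for traveltimes and ray paths in 3-D heterogeneous media, Geophys. J. Int. 109 (1992).
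20. I. G. Graham, O. R. Pembery, E. A. Spence, The Helmholtz equation in heterogeneous media: a priori bounds, well-posedness, and resonances, J. Differential Equations 266 (2019).
21. R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf, Quantum lower bounds by polynomials, J. ACM 48 (2001).
22. V. I. Bogachev, *Gaussian Measures*, AMS, 1998.
23. P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.
24. A. Stanziola, S. Arridge, B. T. Cox, B. E. Treeby, A learned Born series for highly-scattering media, JASA Express Lett. 3 (2023).

## Appendix A. Proofs for Section 3

### A.1. Proof of Lemma 3.1

Reflect $w,F,H$ oddly and $n$ evenly across $\Gamma_1$. This gives an impedance problem on a rectangle $\Omega$ with a Lipschitz coefficient. Place the origin at the center of $\Omega$, so that the outward normal component of $x$ satisfies $x_{\rm out}\ge\frac12$ on $\partial\Omega$. For smooth data, solutions lie in $H^2(\Omega)$ [23].

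Put $X=\omega\|w\|+\|\nabla w\|$. The imaginary and real parts of Green's identity give
$$\omega^2\|w\|_{\partial\Omega}^2\le2\|F\|X+\|H\|^2,\qquad \|\nabla w\|^2\le C\omega^2\|w\|^2+\|F\|X+\|H\|\,\|w\|_{\partial\Omega}.$$
Rellich's identity in two dimensions reads
$$\omega^2\!\int_\Omega(2n^2+x\cdot\nabla n^2)|w|^2=\int_{\partial\Omega}\Big[2\operatorname{Re}(\partial_{\rm out}w\ x\cdot\nabla\bar w)+x_{\rm out}\big(\omega^2n^2|w|^2-|\nabla w|^2\big)\Big]-2\operatorname{Re}\!\int_\Omega F\,x\cdot\nabla\bar w .$$
The weight on the left is at least one. By Young's inequality and the boundary condition, the boundary integral is at most $C(\omega^2\|w\|_{\partial\Omega}^2+\|H\|^2)$. Combining the three relations gives $X^2\le C(\|F\|X+\|H\|^2)$.

This proves the estimate and uniqueness. Existence follows from the Fredholm alternative, and general data are handled by density. ∎

### A.2. Proof of Lemma 3.2

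The characteristic system is $\dot y=-G_\xi$, $\dot\xi=G_v\,\partial_yV$, with $\xi(0)=0$. Launch it from the points $\bar y\in[\frac18,\frac78]$. Its right-hand side is $C^1$. By Gronwall's inequality, $y-\bar y$ and $\xi$ are $O(\delta)$, together with their derivatives in $\bar y$. Thus $\bar y\mapsto y(z)$ is a diffeomorphism close to the identity.

The method of characteristics now gives a $C^2$ solution with $\partial_y\tau,\ \partial_y^2\tau=O(\delta)$. The remaining derivatives are bounded by (3.2). This proves part 1.

For two media, the characteristic fields differ by $O(\|V-V'\|_{C^1})$. Gronwall's inequality and the inversion of $\bar y\mapsto y(z_0)$ give the same bound for the rays to $x$ and for their slopes. Since $\tau(x)=\int n\sqrt{1+\dot y^2}\,dz$ along the ray, part 2 follows.

For part 3, put $u=g(y)e^{\mathrm i\omega\tau}$. It equals $g$ on $\Gamma_1$ and vanishes near the lateral sides. Since $|\nabla\tau|=n$,
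$$\Delta u+\omega^2n^2u=e^{\mathrm i\omega\tau}\big(g''+2\mathrm i\omega g'\partial_y\tau+\mathrm i\omega g\Delta\tau\big)=O(1+\omega\delta).$$
On the side $z=1$ we have $\partial_zu-\mathrm i\omega u=\mathrm i\omega(\partial_z\tau-1)u=O(\omega\delta)$. Apply Lemma 3.1 to $p-u$. ∎

## Appendix B. Proofs for Section 5

### B.1. Proof of Theorem 5.1

Choose a noninteger $s\in(2,\nu)$ and a number $\gamma''$ with
$$\frac1{2s+1}<\gamma''<\min\Big\{\gamma',\frac1{s+1}\Big\}.$$
Put $m=\lceil\omega^{\gamma''}\rceil$ and $\ell=1/m$. Then $\omega\ell^{2s+1}\log^2\omega\to0$, and $\omega^{-1}\le\ell^{s+1}$ for large $\omega$.

Fix $x=(z_0,y_0)\in(0,1)\times[\frac14,\frac34]$ and $V\in\mathcal A_\delta\cap C^s$. The constants in the error terms may depend on $x$ and $\|V\|_{C^s}$, except for those multiplying $\delta$. The construction itself does not use $\|V\|_{C^s}$.

*Step 1: approximating the ray.* A slope $\theta\in L^\infty(0,z_0)$ defines a path $y_\theta(z)=y_0-\int_z^{z_0}\theta$. Let $L(z,y,\theta)=(1+V(z,y))\sqrt{1+\theta^2}$. Evaluating along this path, put
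$$S(\theta)=\int_0^{z_0}L\,dz,\qquad\rho_\theta(z)=L_\theta(z)-\int_0^zL_y .$$
For fixed $\theta$, these are affine functionals of $V$.

The slope $\theta_*$ of the ray satisfies $\theta_*(0)=0$ and the Euler–Lagrange equation. Hence $\rho_{\theta_*}=0$, and $S(\theta_*)=\tau_V(x)$. Since $\nabla V\in C^{s-1}$, the same equation gives $\theta_*\in C^s$.

Divide $[0,z_0]$ into $m$ equal intervals. Let $\Pi$ be the $L^2$ projection onto piecewise polynomials of degree at most $\nu$. Its norm on $L^\infty$ is bounded in terms of $\nu$.

On the ball $\|\theta\|_\infty\le t_0$, the map $\theta\mapsto\theta-\rho_\theta$ has Lipschitz constant $O(\delta+t_0^2)$, and its value at zero is $O(\delta)$. Fix $t_0$ small and then take $\delta$ small, both depending on $\nu$ and not on $s$. Then $\mathcal T\theta=\Pi(\theta-\rho_\theta)$ is a $\frac12$-contraction of this ball into the ball of radius $3t_0/4$. Since $\mathcal T\theta_*=\Pi\theta_*$, its fixed point is within $2\|\Pi\theta_*-\theta_*\|_\infty=O(\ell^s)$ of $\theta_*$.

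Run $O(\log\omega)$ iterations of $\mathcal T$ from zero, within the piecewise polynomials, allowing an error $O(1/\omega)$ in each. The result $\theta$, with $\rho=\rho_\theta$, satisfies
$$\|\theta-\theta_*\|_\infty+\|\rho\|_\infty=O(\ell^s),\qquad\|\Pi\rho\|_\infty=O(1/\omega).\tag{B.1}$$

*Step 2: the remaining travel time.* Let $e=y_\theta-y_{\theta_*}$, and let $M(z)=L_{\theta\theta}$ along the true ray. The function $M$ is Lipschitz and close to one. Along the true ray, $L_{y\theta}$ and its derivative in $z$ are $O(\delta)$. Expand $\rho_\theta-\rho_{\theta_*}$ and integrate the term $\int L_{y\theta}e'$ by parts. This gives
$$\rho=Me'+O(\delta)\|e\|_\infty+O(\ell^{2s}).\tag{B.2}$$
By (B.1), $\rho$ has mean $O(1/\omega)$ on each interval. So $\int_z^{z_0}\rho/M=O(\ell^{s+1})$, uniformly in $z$. Divide (B.2) by $M$, integrate from $z_0$, where $e=0$, and absorb the term with $\delta$. We obtain $\|e\|_\infty=O(\ell^{s+1})$.

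The first variation of $S$ vanishes at $\theta_*$. Taylor's formula and (B.2) then give
$$S(\theta)-\tau_V(x)=\frac12\int Me'^2+O\big(\|e\|_\infty\|e'\|_\infty+\|e'\|_\infty^3\big)=\frac12\int\frac{\rho^2}M+O(\ell^{2s+1}).\tag{B.3}$$
After multiplication by $\omega$, the error tends to zero.

*Step 3: a randomized procedure.* Let $J=\lceil\omega^3\rceil$, and let $\mathsf F_J$ be the Fejér kernel of degree $J-1$ and mean one. To *measure* an affine functional $\Lambda$ with $|\Lambda(V)|\le1$, draw $k\in\mathbb Z/J\mathbb Z$ with probability
$$J^{-1}\mathsf F_J\big(\Lambda(V)-2\pi k/J\big),$$
and return $2\pi k/J$, represented in $[-\pi,\pi)$. These probabilities sum to one and are trigonometric polynomials in $\Lambda(V)$. The error exceeds $1/\omega$ with probability $O(\omega^{-2})$. This device imitates phase estimation, and its use below follows the polynomial method of query complexity [21].

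Carry out Step 1 by measuring the values of $\mathcal T\theta$ at fixed interpolation nodes in each interval. Then measure $V$ at one point of the final path in each interval. This gives a piecewise constant $\widetilde M$ with $\widetilde M-M=O(\ell)$. There are $O(m\log\omega)$ measurements, and all are accurate with probability $1-o(1)$. If an iterate leaves the ball of radius $t_0$, or if $\widetilde M<\frac12$ somewhere, output zero.

Otherwise put $t_1=\ell^s\log\omega$. Let $h$ be the Fejér mean of order $J$ of the $2\pi$-periodic extension of $t\mapsto\min(t^2,t_1^2)$. Then $0\le h\le t_1^2$, and the approximation error is $O(J^{-1}\log J)$. Let $R$ be the Riemann sum, with $J$ nodes in each interval, for
$$\frac\omega2\int_0^{z_0}\frac{h(\rho(z))}{\widetilde M(z)}\,dz .$$
For every $V$ and every outcome of the measurements, $0\le R\le\omega t_1^2\le m$. Output
$$g(y_0)\,e^{\mathrm i\omega S(\theta)}\,P(R),$$
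where $P$ is the Taylor polynomial of $e^{-\mathrm it}$ of degree $3m$. On $[0,m]$ its error is at most $m^{3m}/(3m)!=o(1)$. So the output is always bounded by $2|g(y_0)|$.

Suppose the measurements are accurate. Then $|\rho|\le t_1$ for large $\omega$, and $\rho$ varies by $O(1/J)$ in each cell of the Riemann sum. By (B.3), $\omega S(\theta)-R=\omega\tau_V(x)+o(1)$.

*Step 4: averaging.* Define $\mathcal S(V)(x)$ to be the expected output, and set it to zero where $g(y_0)=0$. There are $J^{O(m\log\omega)}$ sequences of answers. For each sequence:

- its probability is a product of $O(m\log\omega)$ sums of at most $2J$ exponentials of affine functionals;
- $S(\theta)$ is an affine functional;
- $R$ is a sum of at most $2J^2m$ such exponentials, and $P$ has degree $3m$.

A product of exponentials of affine functionals is a constant times one exponential $e^{\mathrm i\Lambda V}$. Expanding therefore gives $\exp(O(m\log^2\omega))\le\exp(\omega^{\gamma'})$ terms.

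For almost every $(V,x)$, the difference $\mathcal S(V)(x)-g(y_0)e^{\mathrm i\omega\tau_V(x)}$ tends to zero, and it is bounded by $3|g(y_0)|$. Dominated convergence and Lemma 3.2 give $\mathcal R(\mathcal S)\le C\delta+o(1)\le\varepsilon$. The limit for $N_t$ follows by combining this bound with Theorem 4.1. ∎

### B.2. Proof of Theorem 5.2

Let $q=n^2-1$ and $p_0=\mathcal G_\omega(0)$. With the homogeneous boundary conditions, put
$$\mathcal K=-\omega^2(\Delta+\omega^2)^{-1},\qquad\mathcal K_V=-\omega^2(\Delta+\omega^2n^2)^{-1}.$$
Then $(1-\mathcal Kq)p=p_0$ and $(1-\mathcal Kq)^{-1}=1+\mathcal K_Vq$. By Lemma 3.1, $1-\mathcal Kq$ and its inverse have norm at most $C\omega$ on $L^2$. The same lemma gives $\|p_0\|_{H^1}+\|\mathcal K\|_{L^2\to H^1}\le C\omega^2$. The adjoint of $\mathcal K$ is its complex conjugate, so it obeys the same bounds. By Lemma 3.2, $\|p\|_{L^2}\le2$.

Let $P$ be the projection onto cosine polynomials of degree at most $J$ in each variable, and let $\mathcal K_J=P\mathcal KP$. Then
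$$\|\mathcal K-\mathcal K_J\|+\|p_0-Pp_0\|\le C\omega^2/J .$$
Take $J=\lceil C'\omega^3/\varepsilon\rceil$ with $C'$ large. On the range of $P$, the singular values of $1-\mathcal K_Jq$ lie in $[c/\omega,C\omega]$. The solution $p_J$ of $(1-\mathcal K_Jq)p_J=Pp_0$ is within $\varepsilon/4$ of $p$.

For a small constant $c_1$, the Landweber iteration
$$v\mapsto v+c_1\omega^{-2}\,(1-Pq\mathcal K_J^*)\big(Pp_0-v+\mathcal K_J(qv)\big)$$
contracts the range of $P$ towards $p_J$ by the factor $1-c\omega^{-4}$. Starting from zero, $O(\omega^4\log(1/\varepsilon))$ steps bring the error below $\varepsilon/4$.

Each step uses three integral operators with cosine polynomial kernels and two pointwise multiplications by $q=T(V)^2-1$. The multiplied fields lie in the range of $P$ and have $L^2$ norm $O(\omega^2)$. They are therefore bounded pointwise by $O(J\omega^2)$. On this range, piecewise linear interpolation gives a ReLU perceptron of polynomial size that performs the multiplication to any prescribed inverse polynomial accuracy.

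By the contraction, the accumulated error is at most $O(\omega^4)$ times the error of one step. It can thus be made smaller than $\varepsilon/4$. Carrying $V$ and the real and imaginary parts of the fields requires a bounded number of channels. All parameters are polynomially bounded.

Changing each parameter by at most $2^{-k}$ changes the output by at most $2^{-k}\exp((\omega/\varepsilon)^{O(1)})$. Rounding to polynomially many digits therefore costs at most a further $\varepsilon/4$. This proves part 1, with a network that belongs to the class of part 2.

The logarithm of the cardinality of that class is at most $(\omega/\varepsilon)^{2C}$. Projecting the outputs does not increase any error, and it bounds the square loss by $16$. Hoeffding's inequality and a union bound show that, with $N$ samples and probability at least $1-\vartheta$, an empirical minimizer satisfies
$$\mathcal R^2\le\varepsilon^2+32\sqrt{\frac{(\omega/\varepsilon)^{2C}+\log(2/\vartheta)}{2N}} .$$
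For the stated sample size and $C$ large, this is at most $4\varepsilon^2$. ∎
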